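# Simultaneous Confidence Regions for Model Averaging in Partially Linear Single-index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The confidence interval that Yu, Thurston, Hauser and Liang (2013) attach to a model average in a partially linear single-index model agrees, to first order, with the full-model Wald interval. We determine when averaging can do uniformly better. The focus is a smooth $k$-dimensional function of the coefficients, the dimensions are fixed, the confidence level is at least one half, and the full-model estimator is assumed asymptotically normal with a consistent covariance estimator.

For $k\ge3$ and under local misspecification, we construct ellipsoids around all model averages that are asymptotically valid simultaneously, so the weights may depend on the data in any way. Each squared radius equals the realized squared error of its center, up to a term of order $\sqrt k$ and a model complexity term. The smallest ellipsoid is never larger than the Wald ellipsoid. It is strictly smaller in the limit, and has strictly higher limiting coverage, if the asymptotic covariance between the estimated focus and the estimated uncertain coefficients has rank at least three. For lower rank, no model averaging region improves uniformly on the Wald ellipsoid in the limit experiment. Simultaneous validity persists without local misspecification if the covariance estimator has a known, arbitrarily slow, rate.

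**Keywords:** Confidence ellipsoid; Focused information criterion (FIC); Frequentist model averaging (FMA); Oracle inequality; Profile least squares; Simultaneous inference

## 1 Introduction

The partially linear single-index model (PLSIM) combines a linear predictor with an unknown function of a second linear predictor. Its estimation was studied by Carroll et al. (1997), and Liang et al. (2010) showed that profile least squares is efficient. When some covariates are in doubt, one may average over submodels. Following Hjort and Claeskens (2003), Yu et al. (2013) developed the focused information criterion (FIC) and frequentist model averaging (FMA) for the PLSIM. Their main result, Theorem 3, expands the FMA estimator of a scalar focus and yields a confidence interval. It assumes local misspecification and weights with at most countably many discontinuities.

That interval subtracts an estimated bias, and the subtraction undoes the averaging. For any weights, the result is asymptotically the Wald interval of the full model. This feature of the construction was pointed out by Kabaila and Leeb (2006) and Wang and Zhou (2013). Intervals based on the full model remain a standard route to valid inference (Benussi et al., 2026); see Claeskens and Hjort (2026) for a recent review of the area. For a scalar focus there is an obstruction, since the usual interval is admissible (Joshi, 1969; Kabaila et al., 2010).

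For several foci, two lines of work on a normal mean are relevant. The first improves on the usual confidence ball by shrinking toward one target. Brown (1966) and Joshi (1967) showed that this is possible from dimension three on, and Hwang and Casella (1982) gave explicit recentered balls. Shinozaki (1989) and Tseng and Brown (1997) reduced the volume with sets of other shapes. Casella and Hwang (1983) and Abeysekera and Kabaila (2017) proposed smaller balls whose coverage was checked numerically. Casella and Hwang (2012) survey this work. George (1986) treated several targets in point estimation.

The second line seeks radii that adapt to the best of many estimators (Li, 1989; Beran and Dümbgen, 1998; Robins and van der Vaart, 2006; Nickl and van de Geer, 2013), or simultaneous comparisons of their risks (Rohde and Dümbgen, 2013). The closest construction to ours is that of Baraud (2004), who attaches a ball to each of many subspaces. He divides the error probability among them, so his full-model ball is larger than the usual one.

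In this paper we obtain three properties from one procedure, for a focus of dimension $k\ge3$ and under conditions on the full-model fit alone.

1. Coverage holds simultaneously for all weight vectors, so no continuity of the weights is needed. Local misspecification can be dropped if the covariance estimator has a known rate.
2. Every squared radius matches the realized loss of its center, with leading constant one.
3. The smallest radius never exceeds the Wald radius.

Under local misspecification, the gain over the Wald region is strict in both size and coverage when a certain covariance matrix has rank at least three. We show that this rank condition is necessary. To our knowledge, the three properties have not been obtained together before, even in the Gaussian linear model with known variance. The numerical constants are conservative, and the contribution is theoretical.

Section 2 describes the model and the estimators. Section 3 constructs the regions and states the results. Section 4 treats all-subset averaging, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

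## 2 Model Framework and Estimation

We observe $n$ independent copies of $(Y,Z,X)$ from

$$
Y=\eta(Z^T\alpha)+X^T\beta+\varepsilon, \tag{2.1}
$$

where $\eta$ is unknown, $\alpha\in\mathbb R^p$ is a unit vector with $\alpha_1>0$, and $\varepsilon$ has mean zero and variance $\sigma^2$. The free parameter is $\zeta=(\alpha_2,\dots,\alpha_p,\beta^T)^T\in\mathbb R^d$, and its true value $\zeta_n$ may depend on $n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Some coordinates of $\zeta$, say $d_u\ge1$ of them, are uncertain. A submodel $s$ is the set of uncertain coordinates that it retains; the others are set to zero. Let $E_s$ be the matrix for which $E_s^T\zeta$ lists the omitted coordinates, and put $E=E_\emptyset$. We consider any family of submodels that contains the full model and the narrow model $\emptyset$. *Local misspecification* means that $\sqrt nE^T\zeta_n$ converges to some $\delta\in\mathbb R^{d_u}$.

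Let $\hat\zeta$ be the full-model profile least squares estimator, $V$ its asymptotic covariance matrix, and $\hat V$ an estimator of $V$. The focus is $\mu_n=\mu(\zeta_n)\in\mathbb R^k$. Let $H$ and $\hat H$ be the derivative of $\mu$ at $\lim\zeta_n$ and at $\hat\zeta$, and put

$$
\hat\mu=\mu(\hat\zeta),\qquad \Sigma=HVH^T,\qquad \hat\Sigma=\hat H\hat V\hat H^T .
$$

We work on the event that $\hat V$ and $\hat\Sigma$ are positive definite, whose probability tends to one. Submodel $s$ estimates the focus by

$$
\hat\mu_s=\hat\mu-\hat H\hat VE_s(E_s^T\hat VE_s)^{-1}E_s^T\hat\zeta . \tag{2.2}
$$

In the setting of Yu et al. (2013, Theorems 1 and 2), this differs by $o_p(n^{-1/2})$ from the estimator obtained by refitting the submodel. In that setting either version may be used below. Define

$$
W_n=\sqrt n\,\hat\Sigma^{-1/2}(\hat\mu-\mu_n),\qquad D_s=\sqrt n\,\hat\Sigma^{-1/2}(\hat\mu-\hat\mu_s),
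$$

$$
\hat M_s=\hat\Sigma^{-1/2}\hat H\hat VE_s(E_s^T\hat VE_s)^{-1}E_s^T\hat V\hat H^T\hat\Sigma^{-1/2}.
$$

Let $M_s$ be the last expression without hats. The vector $D_s$ is observed, and $e_s=W_n-D_s$ is the standardized error of $\hat\mu_s$. The following is the usual limit theory for submodels, in the form that we need.

**Theorem 1.** *Assume conditions (i)–(iii) in the Appendix and local misspecification. Then $\hat M_s\to M_s$ in probability, $0\le M_s\le I$, and*

$$
\big(W_n,(D_s)_s\big)\xrightarrow{d}\big(W,(M_sW+\nu_s)_s\big),
$$

*where $W\sim N(0,I_k)$ and the random vectors $(\nu_s)_s$ are jointly independent of $W$.*

The quantity that governs our results is

$$
m=\operatorname{rank}(HVE)=\operatorname{rank}(M_\emptyset).
$$

It is the rank of the asymptotic covariance between $\hat\mu$ and the estimated uncertain coefficients.

We add one further candidate, labeled $*$, which is a matrix-weighted average of the full and narrow estimators. Let $\hat\lambda$ be the third largest eigenvalue of $\hat M_\emptyset$. Obtain $\hat\Psi$ by applying $t\mapsto\hat\lambda/\max(t,\hat\lambda)$ to the eigenvalues of $\hat M_\emptyset$, with $\hat\Psi=0$ if $\hat\lambda=0$. Put

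$$
D_*=\hat\Psi D_\emptyset,\qquad \hat M_*=\hat\Psi\hat M_\emptyset,\qquad E_*=E .
$$

The eigenvalues of $\hat M_*$ are those of $\hat M_\emptyset$ truncated at $\hat\lambda$. Hence

$$
\operatorname{tr}\hat M_*-2\|\hat M_*\|\ge\hat\lambda . \tag{2.3}
$$

Let $\mathcal A$ consist of the submodels and $*$.

## 3 Focused Information Criterion and Simultaneous Inference

### 3.1 Confidence Bounds Based on the Focused Information Criterion

In this subsection we work in the Gaussian limit, with $D_s=M_sW+\nu_s$ and $e_s=W-D_s$. An unbiased estimator of the risk $\mathbb E|e_s|^2$ is

$$
\mathrm{FIC}_s=|D_s|^2+k-2\operatorname{tr}M_s .
$$

For $k=1$ this is the criterion of Yu et al. (2013) divided by the full-model variance. We turn it into an upper confidence bound for the realized error $|e_s|$.

Fix $0<\gamma\le1/2$. Let $c^2$ be the $1-\gamma$ quantile of $\chi^2_k$, let $f$ be the density of $|W|$, and put $h=f(c)/\gamma$. Choose numbers $\pi_s>0$ with $\sum_{s\in\mathcal A}\pi_s\le1$, and define

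$$
a_s=\frac{(\operatorname{tr}M_s-2\|M_s\|)_+}{k},\qquad \varphi_s=\Big(1+\frac{|D_s|^2}{25c^2}\Big)^{-1},\qquad g=\sum_{s\in\mathcal A}\pi_sa_s^2\varphi_s . \tag{3.1}
$$

Note that $0\le g\le1$. The *reference estimator*, labeled $0$, is given by

$$
D_0=\frac1{200hc}\sum_{s\in\mathcal A}\pi_sa_s\varphi_sD_s,\qquad e_0=W-D_0 . \tag{3.2}
$$

It moves the full-model estimator slightly toward the other candidates. Each summand is a perturbation of the kind used by Brown (1966) and Joshi (1967). The condition $a_s>0$ is the trace condition of Bock (1975).

For $s\in\mathcal A$, set

$$
\ell_s=\log\frac{10^4}{\gamma\pi_s\varphi_sg},\qquad 
\rho_s=\Big\{\mathrm{FIC}_s+2\sqrt{k\log(4/\gamma)}\Big\}_+^{1/2}+15\sqrt{\ell_s}, \tag{3.3}
$$

with $\ell_s=\rho_s=\infty$ if $g=0$. For the reference estimator, set $\ell_0=0$ and

$$
\rho_0=c-\frac{g}{4000h}+\iota,\qquad \iota=\min\Big\{2,\ \big(c-\min_{s\in\mathcal A}\rho_s\big)_+\Big\}. \tag{3.4}
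$$

Write $\mathcal A_0=\mathcal A\cup\{0\}$.

The reference ball has excess coverage of order $\gamma g$, and the other balls spend this excess. When some candidate has very small risk, a tight bound for it needs more error probability than the excess provides. The term $\iota$ supplies it. This term enlarges the reference ball only when a ball smaller than the Wald ball is already available.

**Theorem 2.** *Let $k\ge3$ and $W\sim N(0,I_k)$. Let $(M_s)_{s\in\mathcal A}$ be a finite family of nonrandom symmetric matrices with $0\le M_s\le I$ and $\max_sa_s>0$. Let $(\nu_s)_{s\in\mathcal A}$ be independent of $W$, and let $g_0>0$ be the value of $g$ when $W$ is replaced by zero.*

*(a) We have*

$$
P\big(|e_s|<\rho_s\ \text{for all }s\in\mathcal A_0\big)\ge1-\gamma+\gamma\,\mathbb E(g_0)/2000 .
$$

*(b) There is an absolute constant $C$ such that, for every $y\ge\log(4/\gamma)$, with probability at least $1-4e^{-y}$,*

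$$
\rho_s^2<|e_s|^2+C\big\{\sqrt{ky}+y+|e_s|\sqrt{\ell_s+y}+\ell_s\big\}\quad\text{for all }s\in\mathcal A_0 .
$$

### 3.2 Frequentist Model Averages

We return to the PLSIM. Choose $\tau_n\to\infty$ with $\tau_n=o(\sqrt n)$, for example $\tau_n=\log n$. Compute (3.1)–(3.4) from the observed $D_s$, replacing $M_s$ by $\hat M_s$ and $\pi_s$ by

$$
\hat\pi_s=\frac{\pi_s}{1+\sqrt n\,|E_s^T\hat\zeta|/\tau_n}.
$$

This discounts submodels that omit coefficients so large that the error in $\hat V$ could matter.

For a probability vector $w$ on $\mathcal A_0$, let

$$
D_w=\sum_sw_sD_s,\qquad \hat\mu_w=\hat\mu-n^{-1/2}\hat\Sigma^{1/2}D_w .
$$

If $w_0=w_*=0$, this is the usual FMA estimator $\sum_sw_s\hat\mu_s$. Thus selection by AIC, BIC or FIC and their smoothed versions are all included. The realized loss of $\hat\mu_w$ is

$$
L(w)=n(\hat\mu_w-\mu_n)^T\hat\Sigma^{-1}(\hat\mu_w-\mu_n).
$$

With the convention $0\cdot\infty=0$, define

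$$
B(w)=|D_w|^2+\sum_{s\in\mathcal A_0}w_s\big(\rho_s^2-|D_s|^2\big),
$$

$$
\mathcal C(w)=\big\{\mu:\ n(\hat\mu_w-\mu)^T\hat\Sigma^{-1}(\hat\mu_w-\mu)\le B(w)\big\}. \tag{3.5}
$$

Let $\hat w$ minimize $B$, and put $\hat r=\{B(\hat w)\}_+^{1/2}$. The minimization is a convex quadratic program, the one used by Beck (2007) to enclose an intersection of balls. The Wald ellipsoid has the same shape as (3.5), with center $\hat\mu$ and radius $c$.

**Theorem 3.** *Let $k\ge3$ and $0<\gamma\le1/2$. Assume conditions (i)–(iii), and either local misspecification or condition (iv).*

*(a) The regions are simultaneously valid:*

$$
\liminf_{n\to\infty}P\{\mu_n\in\mathcal C(w)\text{ for all }w\}\ge1-\gamma .
$$

*(b) There is an absolute constant $C$ such that, for every $y\ge\log(4/\gamma)$, with probability at least $1-4e^{-y}-o(1)$,*

$$
B(w)\le L(w)+C\Big\{\sqrt{ky}+y+\sum_{s\in\mathcal A_0}w_s\big(|e_s|\sqrt{\ell_s+y}+\ell_s\big)\Big\}\quad\text{for all }w. \tag{3.6}
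$$

*On this event, $\hat r^2$ is at most the minimum over $w$ of the right side.*

*(c) In every sample, $\hat r\le c-g/(8000h)$.*

*(d) If $m\ge3$ and misspecification is local, then the inequality in (a) is strict, and $g$ converges in distribution to an almost surely positive limit.*

By (a), $\mathcal C(w)$ is valid for any data-dependent weights. By (b), $\hat r^2$ competes even with weights chosen with knowledge of $\mu_n$. By (c) and (d), when $m\ge3$ the region $\mathcal C(\hat w)$ improves on the Wald ellipsoid at first order, in both size and coverage, for every $\delta$. In that case the simultaneous intervals

$$
v^T\hat\mu_{\hat w}\pm\hat r\,(v^T\hat\Sigma v/n)^{1/2},\qquad v\in\mathbb R^k\setminus\{0\},
$$

are all shorter than the full-model Scheffé intervals.

We now show that $m\ge3$ is necessary. Under local misspecification, $(W_n,\sqrt nE^T\hat\zeta)$ converges to a jointly normal pair $(W,\hat\delta)$ with $\mathbb E\hat\delta=\delta$. In this limit each $D_s$ is a linear function of $\hat\delta$. A region built from model averages, with weights, size and shape depending on $\hat\delta$, therefore covers the focus exactly when $W\in S(\hat\delta)$ for some set $S(\hat\delta)\subset\mathbb R^k$. The Wald ellipsoid corresponds to $S_c=\{x:|x|\le c\}$.

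**Theorem 4.** *Let $k\ge1$ and $m\le2$. Suppose that $S$ has a measurable graph, that $S(\hat\delta)$ never has larger volume than $S_c$, and that $P_\delta\{W\in S(\hat\delta)\}\ge1-\gamma$ for all $\delta$. Then, for almost every $\hat\delta$, the sets $S(\hat\delta)$ and $S_c$ agree up to a Lebesgue null set.*

This extends the two-dimensional admissibility phenomenon of Joshi (1969) to foci of any dimension, within the stated class of regions. For example, with only two uncertain covariates no uniform gain is possible, however many foci are reported.

## 4 Example: All-subset Averaging

Let the focus be the vector of uncertain coefficients, so that $k=d_u=m$, and let $V$ be any positive definite matrix. Use all $2^k$ submodels, with

$$
\pi_s=\Big\{2(k+1)\binom{k}{\#s}\Big\}^{-1},\qquad \pi_*=\frac12 .
$$

By the formulas in Section A.2, $M_s$ is a projection of rank $k-\#s$, and $\nu_s$ is nonrandom. We assume the conditions of Theorem 3 and fix $\gamma$. Orders of magnitude refer to letting $n\to\infty$ first and then $k\to\infty$.

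Consider a submodel $s$ of size $j$, where $1\le j\le k/2$ and $k\ge8$. Suppose that $\sqrt nE_s^T\zeta_n$ converges and that $|\nu_s|^2=bk$ for a fixed $b\ge0$. Under condition (iv), the coefficients retained by $s$ need not be small. We have $a_s\ge1/4$, $\varphi_s^{-1}=O_p(1)$ and $g\ge\hat\pi_sa_s^2\varphi_s$. Hence $\ell_s$ and $\ell_{\rm full}$ are both $O_p\{j\log(ek/j)\}$.

If $b=0$, then $|e_s|^2$ is asymptotically $\chi_j^2$. Putting all the weight on $s$ in (3.6) gives

$$
\hat r^2=O_p\{\sqrt k+j\log(ek/j)\},
$$

whereas $c^2\sim k$. A rate of this form appears in Nickl and van de Geer (2013). Here it is attained by a region that is never larger than the Wald ellipsoid. The bound of Baraud (2004, Section 2.4) is of order $\{kj\log(ek/j)\}^{1/2}$. The term $\sqrt k$ is unavoidable for balls that are valid at all parameter values (Li, 1989; Baraud, 2004, Theorem 3.1).

If $b>0$ and $j=o(k)$, put weight $1/(1+b)$ on $s$ and the rest on the full model. The limiting error is $W-(M_sW+\nu_s)/(1+b)$. Its squared norm has mean at most $j+kb/(1+b)$ and variance $O(k)$. Therefore

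$$
\hat r^2\le\frac{b}{1+b}\,k+o_p(k).
$$

This is smaller than the loss of either of the two models being averaged. The same procedure gives both conclusions, without knowledge of $s$ or $b$.

## 5 Discussion

When $m\ge3$, the reduction in error achieved by model averaging can be reported as a smaller confidence region, and simultaneity over all weights costs nothing relative to the Wald region. When $m\le2$, any reduction in volume must be paid for by lower coverage at some parameter value or by greater volume in some samples.

The results have several limitations. The constants were chosen to keep the proofs short. The reduction guaranteed by Theorem 3(c) is numerically very small, and the gains in Section 4 require large $k$. We report no simulations. Theorem 2 is exact in every dimension $k\ge3$, but its transfer to the PLSIM keeps the dimension fixed as $n\to\infty$. The focus may not involve $\eta$, and loss is measured in the Wald norm. Sharper constants and other norms are natural next questions.

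## Appendix: Proofs of Theorems

### A.1 Assumptions

The dimensions, the candidate family and the numbers $\pi_s$ do not depend on $n$.

(i) $\zeta_n$ converges, $\mu$ is twice continuously differentiable near the limit, and $H$ has rank $k$.

(ii) $\sqrt n(\hat\zeta-\zeta_n)\xrightarrow{d}N(0,V)$, with $V$ positive definite.

(iii) $\hat V\to V$ in probability.

(iv) There are nonrandom symmetric matrices $V_n$ with $\tau_n\|\hat V-V_n\|\to0$ in probability.

Conditions (i)–(iii) are the usual basis for the full-model Wald ellipsoid. To identify $V$, let $\Lambda=Z^T\alpha$, let $\Omega$ be the expected conditional covariance matrix of $(\eta'(\Lambda)Z^T,X^T)^T$ given $\Lambda$, and let $J=\partial(\alpha,\beta)/\partial\zeta$. Suppose that $J^T\Omega J$ is positive definite. Then (ii), with $V=\sigma^2(J^T\Omega J)^{-1}$, is Theorem 1 of Liang et al. (2010) at a fixed parameter, and the full-model case of Theorem 1 of Yu et al. (2013) under local misspecification. Both hold under the smoothness, moment, kernel and bandwidth conditions listed in those papers. We take (iii) and (iv) as assumptions on the covariance estimator.

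### A.2 Proof of Theorem 1

Put

$$
A=\Sigma^{-1/2}HV^{1/2},\qquad K_s=\Sigma^{-1/2}HVE_s(E_s^TVE_s)^{-1},
$$

and let $P_s$ be the orthogonal projection onto the range of $V^{1/2}E_s$. Then

$$
AA^T=I,\qquad K_sE_s^TV^{1/2}=AP_s,\qquad M_s=AP_sA^T .
$$

In particular $0\le M_s\le I$. The plug-in versions $\hat K_s$ and $\hat M_s$ are consistent.

Let $G\sim N(0,I_d)$ be the limit of $\sqrt nV^{-1/2}(\hat\zeta-\zeta_n)$, and let $\delta_s=\lim\sqrt nE_s^T\zeta_n$. By the delta method, $W_n$ and $D_s=\hat K_s\sqrt nE_s^T\hat\zeta$ converge jointly to $W=AG$ and

$$
AP_sG+K_s\delta_s=M_sW+\nu_s,\qquad \nu_s=AP_s(I-A^TA)G+K_s\delta_s .
$$

Since $(I-A^TA)G$ is independent of $AG$, the theorem follows. ∎

### A.3 Proof of Theorem 2

We condition on $(\nu_s)$ and treat these vectors as fixed.

**Step 1: tail bounds.** The median of $\chi_k^2$ exceeds $k-2/3$ (Chen and Rubin, 1986), so $c^2\ge k-1$. Thus $(\log f)'(c)=(k-1)/c-c\le0$. Also $(\log f)''\le-1$. It follows that

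$$
\gamma\le f(c)\int_0^\infty e^{-t^2/2}dt,\qquad\text{so that}\qquad h>0.79,\quad hc>1 .
$$

A log-concave density has a log-concave survival function. Taking the tangent to its logarithm at $c$ gives

$$
P(|W|\ge c+t)\le\gamma e^{-ht},\qquad t>-c. \tag{A.1}
$$

Let $Q=W^T\Gamma W-\operatorname{tr}\Gamma+u^TW$, where $\Gamma$ is symmetric, $\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma^2+|u|^2/2\le v$. Diagonalizing $\Gamma$ gives $\log\mathbb Ee^{\pm\lambda Q}\le v\lambda^2/(1-2\lambda)$ for $0<\lambda<1/2$. Chernoff's method then gives the first of the bounds

$$
P(\pm Q>2\sqrt{vz}+2z)\le e^{-z},\qquad P(k-|W|^2>2\sqrt{kz})\le e^{-z},\qquad z>0. \tag{A.2}
$$

The second is in Laurent and Massart (2000, Lemma 1).

**Step 2: the reference ball.** Regard $D_s$, $\varphi_s$, $g$ and $D_0$ as functions of the value $x$ of $W$. The Jacobian of $\varphi_sD_s$ is

$$
\varphi_s\Big(I-\frac{2\varphi_sD_sD_s^T}{25c^2}\Big)M_s .
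$$

Since $\varphi_s|D_s|^2\le25c^2$, its norm is at most $\varphi_s$ and its trace is at least $\varphi_s(\operatorname{tr}M_s-2\|M_s\|)$. Summing over $s$ and using the Cauchy–Schwarz inequality,

$$
|D_0|\le\frac{\sqrt g}{40h},\qquad \|\nabla D_0\|\le\frac{\sqrt g}{200hc},\qquad \operatorname{div}D_0\ge\frac{kg}{200hc}. \tag{A.3}
$$

Let $\mathbb B=\{x:|x|\le41c/40\}$. The function $\varphi_s^{-1/2}$ is at least one and has Lipschitz constant at most $1/(5c)$. On $\mathbb B$, its ratio to its value at zero therefore lies in $[0.795,1.205]$. Hence

$$
\tfrac23g_0\le g\le\tfrac85g_0\quad\text{on }\mathbb B. \tag{A.4}
$$

For a unit vector $\omega$, define

$$
T(\omega)=c+\omega^TD_0(c\omega)-\frac{g_0}{800h}.
$$

By (A.3) and (A.4), $0<T\le41c/40$ and $h|T-c|\le1.315\sqrt{g_0}/40$.

Let $\omega=W/|W|$, which is uniform on the sphere and independent of $|W|$. By the divergence theorem, $\mathbb E\{\omega^TD_0(c\omega)\}$ is $c/k$ times the average of $\operatorname{div}D_0$ over $\{|x|\le c\}$. Therefore

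$$
h\,\mathbb E(T-c)\ge\frac{g_0}{300}-\frac{g_0}{800}=\frac{g_0}{480}.
$$

Apply (A.1) conditionally on $\omega$, and use $e^{-t}\le1-t+t^2$ for $|t|\le1$. This gives

$$
P\{|W|\ge T(\omega)\}\le\gamma\Big(1-\frac{g_0}{480}+\frac{1.73\,g_0}{1600}\Big)\le\gamma\Big(1-\frac{g_0}{1000}\Big). \tag{A.5}
$$

Now let $x=t\omega$ with $0\le t<T(\omega)$. The function $b(t)=t-\omega^TD_0(t\omega)$ is strictly increasing by (A.3). Hence

$$
b(t)<b(T)\le c-\frac{g_0}{800h}+\frac{\sqrt{1.6g_0}}{200hc}\,|T-c|\le\bar b,\qquad \bar b=c-\frac{g_0}{1000h}.
$$

We also have $\bar b\ge0.999c$ and $b(t)\ge-c/40$. Thus $|x-D_0(x)|^2<\bar b^2+|D_0(x)|^2$, and

$$
|x-D_0(x)|<\bar b+\frac{g_0}{2000h^2\bar b}\le c-\frac{0.00049\,g_0}{h}\le c-\frac{g(x)}{4000h}.
$$

We have shown that

$$
|W|<T(\omega)\quad\Longrightarrow\quad W\in\mathbb B\ \text{ and }\ |e_0|<\rho_0 . \tag{A.6}
$$

**Step 3: the candidate balls.** For $s\in\mathcal A$, put

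$$
N_s=I-M_s,\qquad R_s=\operatorname{tr}N_s^2+|\nu_s|^2,\qquad \Delta_s=\mathrm{FIC}_s+k-|W|^2 .
$$

The following three variables have the form of $Q$ in Step 1.

| Variable | $\Gamma$ | $u$ | Admissible $v$ |
|---|---|---|---|
| $\lvert e_s\rvert^2-R_s$ | $N_s^2$ | $-2N_s\nu_s$ | $2R_s$ |
| $\Delta_s-R_s$ | $-N_s(I+M_s)$ | $2M_s\nu_s$ | $4R_s$ |
| $\mathrm{FIC}_s-R_s$ | $M_s^2$ | $2M_s\nu_s$ | $k+2R_s$ |

Put

$$
y_0=\log(4/\gamma),\qquad U=2\sqrt{ky_0},\qquad z_s=\log\frac{6000}{\gamma\pi_sg_0}.
$$

Then $z_s>\max(y_0,9.39)$ and $\sum_se^{-z_s}\le\gamma g_0/6000$. By (A.4),

$$
z_s\le\ell_s\le z_s+\log(2.5/\varphi_s)\quad\text{on }\mathbb B. \tag{A.7}
$$

By (A.2), outside an event of probability at most $\gamma g_0/3000$, we have for all $s\in\mathcal A$

$$
|e_s|\le\sqrt{R_s}+\sqrt{2z_s},\qquad R_s\le\Delta_s+4\sqrt{R_sz_s}+2z_s . \tag{A.8}
$$

Suppose that (A.8) holds, that $W\in\mathbb B$, and that

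$$
k-|W|^2\le U+4\sqrt{R_sz_s}+60z_s\quad\text{for all }s\in\mathcal A. \tag{A.9}
$$

Then $R_s\le\mathrm{FIC}_s+U+8\sqrt{R_sz_s}+62z_s$. Equivalently,

$$
(\sqrt{R_s}-4\sqrt{z_s})^2\le\mathrm{FIC}_s+U+78z_s .
$$

Together with (A.7) and (A.8), this yields

$$
|e_s|\le(\mathrm{FIC}_s+U)_+^{1/2}+(4+\sqrt{78}+\sqrt2)\sqrt{z_s}<\rho_s\quad\text{for all }s\in\mathcal A. \tag{A.10}
$$

**Step 4: proof of (a).** We distinguish two cases, which depend only on the fixed vectors $\nu_s$.

*Case 1: $2\sqrt{R_s}+30\sqrt{z_s}\ge\sqrt k$ for every $s\in\mathcal A$.* The right side of (A.9) is then at least $2\sqrt{kz_s}$. By (A.2), (A.9) fails with probability at most $\gamma g_0/6000$. By (A.5), (A.6) and Step 3, the probability that $|e_s|\ge\rho_s$ for some $s\in\mathcal A_0$ is at most

$$
\gamma\Big(1-\frac{g_0}{1000}\Big)+\frac{\gamma g_0}{3000}+\frac{\gamma g_0}{6000}=\gamma\Big(1-\frac{g_0}{2000}\Big).
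$$

*Case 2: $2\sqrt{R_s}+30\sqrt{z_s}<\sqrt k$ for some $s$.* Fix this $s$. Then $R_s<k/4$ and $y_0<z_s<k/900$. In particular $k>8400$ and $c\ge0.999\sqrt k>91$. By (A.1) and (A.2), each of the events

$$
|W|<c+1.9,\qquad k-|W|^2\le U,\qquad \mathrm{FIC}_s\le R_s+2\sqrt{1.5ky_0}+2y_0
$$

fails with probability at most $\gamma/4$. Assume that all three hold, together with (A.8). The first gives $W\in\mathbb B$ and the second gives (A.9), so (A.10) holds.

It remains to check the reference ball. The third event gives $\mathrm{FIC}_s+U\le R_s+0.16k$. Also $|D_s|\le|W|+\sqrt{R_s}\le1.53c$, so $\varphi_s^{-1}\le1.1$. By (A.7), $\sqrt{\ell_s}\le1.06\sqrt{z_s}$. Therefore

$$
\rho_s\le\sqrt{R_s}+0.4\sqrt k+15.9\sqrt{z_s}<0.93\sqrt k<c-2 .
$$

Thus $\iota=2$, and

$$
|e_0|<c+1.9+\frac1{40h}<c+2-\frac1{4000h}\le\rho_0 .
$$

The total failure probability is at most $3\gamma/4+\gamma/3000$, which is less than $\gamma(1-g_0/2000)$.

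Taking the expectation over $(\nu_s)$ proves (a).

**Step 5: proof of (b).** Let $z=y+\log(1/\pi_s)$, so that $z\le y+\ell_s$. By (A.2), with probability at least $1-4e^{-y}$ we have

$$
\big||W|^2-k\big|\le2\sqrt{ky}+2y
$$

and, for all $s\in\mathcal A$,

$$
\Delta_s\le(\sqrt{R_s}+2\sqrt z)^2,\qquad R_s\le|e_s|^2+2\sqrt{2R_sz}+2z .
$$

The last inequality gives $\sqrt{R_s}\le|e_s|+(2+\sqrt2)\sqrt z$. Hence

$$
(\mathrm{FIC}_s+U)_+\le(|e_s|+6\sqrt z)^2+U',\qquad U'=4\sqrt{ky}+2y .
$$

Squaring (3.3), we obtain

$$
\rho_s^2\le(|e_s|+6\sqrt z)^2+U'+30\big(|e_s|+6\sqrt z+\sqrt{U'}\big)\sqrt{\ell_s}+225\ell_s .
$$

Since $2\sqrt{U'\ell_s}\le U'+\ell_s$, this proves (b) for $s\in\mathcal A$.

For $s=0$, use $\rho_0\le c+2$ and $c^2\le k+2\sqrt{ky}+2y$, the latter by (A.2). By (A.3), $|e_0|^2\ge|W|^2-|W|/15$. On the same event, these bounds give $\rho_0^2-|e_0|^2<C(\sqrt{ky}+y)$. ∎

### A.4 Proof of Theorem 3

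We have $e_s=W_n-D_s$ for all $s\in\mathcal A_0$, and $L(w)=|W_n-D_w|^2$. Expanding the squares gives the variance identity familiar from aggregation (Leung and Barron, 2006), in the form

$$
B(w)-L(w)=\sum_{s\in\mathcal A_0}w_s\big(\rho_s^2-|e_s|^2\big). \tag{A.11}
$$

For (a) and (b), it therefore suffices to show that the sample versions of the two events in Theorem 2 have lower limiting probabilities at least $1-\gamma$ and $1-4e^{-y}$. It is enough to prove this along a further subsequence of any given subsequence.

*Classification of the candidates.* Suppose first that $m\ge3$, and let $K_*=\Psi K_\emptyset$, where $\Psi$ is the limit of $\hat\Psi$. Each $K_s$ is a Lipschitz function of $(V,H)$ near the limiting value. For $s=*$ this holds because the third eigenvalue is positive and Lipschitz, and because Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm.

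Let $K_{s,n}$ be the value of this function at $V_n$ and the derivative of $\mu$ at $\zeta_n$. Under local misspecification take $V_n=V$. Put $b_{s,n}=K_{s,n}\sqrt nE_s^T\zeta_n$. Pass to a subsequence along which, for every $s\in\mathcal A$,

- $\sqrt n|E_s^T\zeta_n|/\tau_n$ converges in $[0,\infty]$, and
- $b_{s,n}$ either converges or tends to infinity in norm.

By (ii), $\hat\pi_s$ converges in probability to a constant $\pi_s^\infty\in[0,\pi_s]$.

If $\pi_s^\infty>0$, then $\sqrt n|E_s^T\zeta_n|=O(\tau_n)$. Under (iv), $\hat K_s-K_{s,n}=o_p(1/\tau_n)$, because $\tau_n=o(\sqrt n)$. Under local misspecification, $\sqrt nE_s^T\zeta_n$ is bounded and $\hat K_s-K_{s,n}=o_p(1)$. In either case,

$$
D_s=K_sE_s^T\sqrt n(\hat\zeta-\zeta_n)+b_{s,n}+o_p(1). \tag{A.12}
$$

Call $s$ *active* if $\pi_s^\infty>0$ and $b_{s,n}$ converges. For every other $s$, $\hat\pi_s\varphi_s\to0$ in probability. If no active candidate has a positive limiting value of $a_s$, then $g\to0$ in probability, and we declare all candidates inactive.

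If $m\le2$, we also declare all candidates inactive. In that case $M_s\le M_\emptyset$ has rank at most two for every submodel, and $\hat\lambda\to0$. So every $a_s$ tends to zero, and again $g\to0$ in probability.

*Inactive candidates.* For such $s$, we have $\ell_s\to\infty$ and $\hat\pi_sa_s^2\varphi_s\to0$ in probability. The contribution of $s$ to $g$ vanishes. So does its contribution to $D_0$, whose norm is at most $(\hat\pi_sa_s^2\varphi_s)^{1/2}/(40h)$. Since $\rho_s\to\infty$, it has no effect on $\iota$ with probability tending to one.

Moreover, $\big|\mathrm{FIC}_s-|D_s|^2\big|\le k$ and $\big||e_s|-|D_s|\big|\le|W_n|$. Hence

$$
\rho_s=|e_s|+15\sqrt{\ell_s}+O_p(1).
$$

With probability tending to one, $|e_s|<\rho_s\le|e_s|+16\sqrt{\ell_s}$. This gives the inequalities needed in (A.11) for both (a) and (b).

*Active candidates.* By (A.12) and the decomposition in Section A.2, $W_n$ and the active $D_s$ converge jointly to $W$ and $M_sW+\nu_s$, with $(\nu_s)$ independent of $W$. The quantities $e_s$, $\ell_s$ and $\rho_s$, for $s$ active or $s=0$, therefore converge jointly to those of Theorem 2 for the active family with the numbers $\pi_s^\infty$. The events in Theorem 2 are defined by finitely many strict inequalities, so the portmanteau theorem gives the required lower bounds.

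If there is no active candidate, the limit has $e_0=W$ and $\rho_0=c$. The bounds for $s=0$ then follow from the definition of $c$ and the last paragraph of Section A.3. This proves (a) and (b).

*Parts (c) and (d).* At the vertex $s$ of the simplex, $B$ equals $\rho_s^2$. Thus $\hat r\le\min_{s\in\mathcal A_0}\rho_s$. If $\iota=0$, then $\hat r\le c-g/(4000h)$. If $\iota>0$, then both

$$
\hat r\le c-\iota\qquad\text{and}\qquad \hat r\le c-\frac g{4000h}+\iota
$$

hold, and averaging them proves (c).

Under the assumptions of (d), all candidates are active along the whole sequence, with $\pi_s^\infty=\pi_s$. By (2.3), $a_*$ has a positive limit. Hence the limit of $g$ is almost surely positive, and Theorem 2(a) bounds the limiting coverage below by $1-\gamma+\gamma\,\mathbb E(g_0)/2000>1-\gamma$. ∎

### A.5 Proof of Theorem 4

We use the limiting Bayes method of Blyth (1951). In this proof, $C$ may depend on $k$ and $\gamma$.

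Let $j=\min(2,d_u)$. The covariance between $W$ and $\hat\delta$ has rank at most $j$. An invertible linear map therefore turns $\hat\delta$ into $(\theta+G,\xi')$, where $\theta\in\mathbb R^j$, $G\sim N(0,I_j)$, and $\xi'$ is a nondegenerate normal vector independent of $(W,G)$, absent if $j=d_u$. Fix the mean of $\xi'$ at zero and let $\theta$ vary. Define

$$
\psi(\xi,x)=P\{x\in S(\xi,\xi')\}-1\{|x|\le c\}.
$$

The hypotheses give $\int\psi(\xi,x)\,dx\le0$ for all $\xi$, and $\mathbb E\psi(\theta+G,W)\ge0$ for all $\theta$.

Let $\phi$ be the density of $W$ and $\phi_c$ its value on $\{|x|=c\}$. Put

$$
I(\xi)=\int|\psi(\xi,x)|\,|\phi(x)-\phi_c|\,dx .
$$

The volume constraint makes $I$ bounded. Since $\psi\,(\phi-\phi_c)\le0$,

$$
\mathbb E\psi(\xi,W)\le-I(\xi). \tag{A.13}
$$

Next, joint normality gives $\mathbb E\{|G|(1+|G|)\mid W\}\le C(1+|W|^2)$. For $0<\epsilon\le1$, split the integral over $x$ into the shell $\big||x|-c\big|\le\epsilon$ and its complement. On the complement, $|\phi-\phi_c|\ge\epsilon/C$. It follows that

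$$
\mathbb E\{|\psi(\xi,W)|(1+|W|^2)\}\le C\{\epsilon+I(\xi)/\epsilon\}.
$$

Optimizing over $\epsilon$ and using the boundedness of $I$, we obtain

$$
\mathbb E\{|\psi(\xi,W)|\,|G|(1+|G|)\}\le C\sqrt{I(\xi)}. \tag{A.14}
$$

For $t\ge1$, let $u_t(\xi)=\{1-t^{-1}\log(1+|\xi|)\}_+$. Because $j\le2$,

$$
\int|\nabla u_t|^2d\xi=\int_{u_t>0}\frac{d\xi}{t^2(1+|\xi|)^2}\le\frac Ct . \tag{A.15}
$$

Put $\Xi=u_t(\xi-G)-u_t(\xi)$. Using $1+|\xi|\le(1+|\xi-G|)(1+|G|)$ for the first bound,

$$
|\Xi|\le\frac{|G|(1+|G|)}{t(1+|\xi|)},\qquad \int\mathbb E\,\Xi^2\,d\xi\le\mathbb E|G|^2\int|\nabla u_t|^2d\xi\le\frac Ct .
$$

Write $I_t=\int u_t^2I\,d\xi$, which is finite. Fubini's theorem, (A.13)–(A.15) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
0&\le\int u_t^2(\theta)\,\mathbb E\psi(\theta+G,W)\,d\theta
=\int\mathbb E\big[\{u_t(\xi)+\Xi\}^2\psi(\xi,W)\big]\,d\xi\\
&\le-I_t+C\int\frac{u_t(\xi)\sqrt{I(\xi)}}{t(1+|\xi|)}\,d\xi+\frac Ct
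\ \le\ -I_t+C\sqrt{I_t/t}+\frac Ct .
\end{aligned}
$$

Thus $I_t=O(1/t)$. As $t\to\infty$, $u_t$ increases to one, so $I=0$ almost everywhere. Hence $\psi=0$ almost everywhere. For each $x$, the difference of indicators averaged in $\psi$ has a fixed sign, so it too vanishes for almost every $(\xi,\xi',x)$. ∎
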